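\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{assume}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\IO}{\mathcal{I}_{\rm o}}
\newcommand{\IC}{\mathcal{I}_{\rm c}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\CritW}{\mathrm{Crit}_{\text{\rm w-KKT}}}
\newcommand{\CritF}{\mathrm{Crit}_{\text{\rm b-FJ}}}
\newcommand{\CritK}{\mathrm{Crit}_{\text{\rm KKT}}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\title{Interior-Point ADMM as Inexact Gradient Descent:\\ A Short Proof of Its Nonconvex Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

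\begin{abstract}
Interior-Point ADMM (IP-ADMM) solves block-structured nonconvex programs by updating all inequality constraints in parallel. Pan proved that, without a constraint qualification, it attains a weak-KKT rate of $\cO(K^{-1/3})$ or a banded Fritz--John rate of $\cO(K^{-1/4})$. We give a short proof of the full theorem, for the same algorithm, parameters, and residuals, including the dependence on the block counts. Eliminating the multiplier shows that the consensus iterates take inexact projected gradient steps on a nonnegative energy. When the continuation parameters change, the drop in this energy pays for the change in its gradient. A single induction then gives both feasibility and the movement bound behind the rates. The argument also shows that the original-space iterates remain strictly feasible, and that a smaller initial penalty removes a factor $\sqrt M$ from the family bounds, where $M$ counts the constraints.
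\end{abstract}

\section{Introduction}
A simulator for cloth or rigid bodies minimizes a sum of local energies subject to many nonconvex contact constraints. ADMM suits this structure: every energy and every contact gets a private copy of its few variables, the copies are updated in parallel, and a linear solve reconciles them. Pan~\cite{pan} recently obtained finite-time guarantees for a method of this kind. That method, IP-ADMM, replaces each constraint by a wall of finite height which steepens over time, and each nonsmooth objective term by a Moreau envelope which sharpens over time.

The proof of the main result, \cite[Theorem~4.2]{pan}, tracks an augmented Lagrangian with lagged correction terms. This quantity contains the multiplier, so it has no evident sign, and an upper bound on it does not directly bound the walls. One argument is therefore needed for feasibility and another for boundedness from below. Further estimates sum the errors caused by the changing parameters, and seven margin conditions make the pieces fit together.

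We ask whether one can track the penalized objective at the consensus point instead. This function is nonnegative, and its low sublevel sets are feasible, so only its descent needs proof. We make two contributions.
\begin{itemize}[leftmargin=*]
\item \textbf{A short proof of the complete rate theorem.} Two lemmas and one induction (Lemma~\ref{lem:cont}, Lemma~\ref{lem:grad}, and Theorem~\ref{thm:budget}) replace the Lyapunov analysis. We use textbook properties of the Moreau envelope and no lemma of~\cite{pan}. Table~\ref{tab:compare} in Appendix~\ref{app:compare} compares the two proofs.
\item \textbf{Stronger conclusions from the same argument.} Pan proves that the private copies stay feasible. We show that the original variable does too. Our proof also needs no condition linking the initial penalty to the number $M$ of constraints, and dropping that condition saves a factor $\sqrt M$ in the fixed-amplitude family bounds.
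\end{itemize}

\section{Related Work}
\paragraph{Nonconvex ADMM and continuation.}
The usual analysis of nonconvex ADMM proves descent of the augmented Lagrangian after bounding dual steps by primal steps~\cite{hong,lipong}. Themelis and Patrinos~\cite{themelis} streamline it through the Douglas--Rachford envelope. Yuan~\cite{yuan} treats growing penalties with shrinking Moreau parameters, and Pan~\cite{pan} adds the walls. The latter is the closest work and contains the only earlier proof of the theorem that we know. From it we take the algorithm, the residuals, and the optimality identities of one step. We also keep its idea that an energy below the wall height forces feasibility, and its additive correction to the envelopes, which follows~\cite{yuan}. Our passage from a movement bound to the residuals, the block counting, and the KKT conversion are condensed forms of Pan's arguments.

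\paragraph{ADMM and gradient methods.}
Fran\c{c}a, Robinson, and Vidal~\cite{franca} show for smooth convex problems that ADMM tends to a gradient flow as the penalty grows. Lemma~\ref{lem:grad} is a discrete, quantitative counterpart. Playing a consensus error against an inexact gradient step in sequence norms is the small-gain technique that Nedi\'c, Olshevsky, and Shi~\cite{nedic} use for gradient tracking.

\paragraph{Variable smoothing.}
B\"ohm and Wright~\cite{bohm} obtain the exponent $1/3$ for gradient descent on Moreau envelopes with a decreasing parameter. Our proof exhibits IP-ADMM as a perturbation of such a scheme. We handle the envelopes through the dual representation familiar from Nesterov's smoothing~\cite{nesterov}.

\section{Problem Setting}
We keep the setting of~\cite{pan}. There are $N\ge1$ objective blocks, indexed by $\IO$, and $M\ge1$ constraint blocks, indexed by $\IC$. Block $i$ sees $x$ through a matrix $A_i$, and $A$ is the vertical stack of these matrices. A vector without a block index is the stack of its blocks. With $\varphi_i=h_i+\psi_i$, the problem is
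\[
\min_x\ \sum_{i\in\IO}\varphi_i(A_ix)\qquad\text{s.t.}\quad f_i(A_ix)\ge0\ \ (i\in\IC),\qquad Cx=d.
\]
The next two assumptions are in force throughout.

\begin{assume}[Constraints and starting point]\label{ass:con}
For $i\in\IC$, the gradient $\nabla f_i$ is $L_i$-Lipschitz and has norm at most $M_i$ everywhere. The starting point satisfies $Cx^1=d$ and $m:=\min_{i\in\IC}f_i(A_ix^1)>0$.
\end{assume}

\begin{assume}[Objective]\label{ass:obj}
For $i\in\IO$, the function $h_i$ is $D_i$-Lipschitz with an $H_i$-Lipschitz gradient, and $\psi_i$ is finite, convex, and $C_i^\psi$-Lipschitz. Moreover, $\sum_{i\in\IO}\varphi_i(A_ix)\ge0$ for all $x$.
\end{assume}

We write $H_{\max},L_{\max},M_{\max}$ for the largest $H_i,L_i,M_i$, and set
\[
S_0=\sum_{i\in\IO}\varphi_i(A_ix^1),\qquad G_\psi=\sum_{i\in\IO}(C_i^\psi)^2,\qquad \widehat G_0=\sum_{i\in\IO}(D_i+C_i^\psi)^2 .
\]

\section{IP-ADMM and Convergence Analysis}
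This section recalls the ordinary mode of IP-ADMM and states the results. Appendix~\ref{app:param} lists the parameters, and Appendices~\ref{app:alg} and~\ref{app:conv} contain the complete proofs.

\paragraph{Algorithm design.}
Let $\psi_\mu(y)=\min_z\{\psi(z)+\|z-y\|^2/(2\mu)\}$ be the Moreau envelope. The wall of height $G$ and curvature $L$ is
\[
g(s,L)=\begin{cases}G-\sqrt{2LG}\,s,&s<0,\\ \tfrac12\bigl(\sqrt{2G}-\sqrt L\,s\bigr)_+^2,&s\ge0,\end{cases}
\]
and $g'$ denotes its derivative in $s$. For $p\in(0,1)$ and $\xi\in(0,1]$, the penalty, wall curvature, smoothing parameter, and wall width at step $k\ge1$ are
\[
\rho^k=\rho^0(1+\xi k^p),\qquad L^k=L^0(1+\xi k^p),\qquad \mu^k=\eta/\rho^k,\qquad \beta^k=\sqrt{2G/L^k}.
\]
With $\ell_i^k(y)=f_i(y_i^k)+\langle\nabla f_i(y_i^k),y-y_i^k\rangle$, the local models and their curvature constants are
\[
\bigl(\widetilde f_i^k(y),\ \tau_i^k\bigr)=\begin{cases}\bigl(\langle\nabla h_i(y_i^k),y\rangle+(\psi_i)_{\mu^k}(y),\ \ H_i\bigr),&i\in\IO,\\ \bigl(g(\ell_i^k(y),L^k),\ \ \sqrt{2L^kG}\,L_i\bigr),&i\in\IC.\end{cases}
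\]
Put $m_i^k=\theta_1(\rho^k+\tau_i^k)$ and $r^k=y^k-Ax^k$. Starting from $y^1=Ax^1$ and $\lambda^1=0$, the method repeats
\begin{align}
y_i^{k+1}&=\argmin_y\Bigl\{\widetilde f_i^k(y)+\langle\lambda_i^k+\rho^kr_i^k,y\rangle+\tfrac{m_i^k}2\|y-y_i^k\|^2\Bigr\}\quad\text{for all }i,\label{eq:y}\\
x^{k+1}&\in\argmin_{Cx=d}\Bigl\{-\langle\lambda^k,Ax\rangle+\tfrac{\rho^k}2\|y^{k+1}-Ax\|^2+\tfrac{\theta_2\rho^k}2\|A(x-x^k)\|^2\Bigr\},\label{eq:x}\\
\lambda^{k+1}&=\lambda^k+\rho^kr^{k+1}.\label{eq:lam}
\end{align}

\paragraph{Original-problem certificates.}
Step $k$ produces a certificate with index $j=k+1$. Define\footnote{In~\cite{pan}, $\breve y_i^j$ is computed as $\prox_{(\mu^k+1/m_i^k)\psi_i}(o)$ with $o=y_i^k-(\nabla h_i(y_i^k)+\lambda_i^k+\rho^kr_i^k)/m_i^k$. This is the same point: \eqref{eq:y} gives $y_i^j=o-w_i^j/m_i^k$, so our point equals $o-(\mu^k+1/m_i^k)w_i^j$, and $w_i^j$ is a subgradient of $\psi_i$ there.}
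\begin{align*}
w_i^j&=\nabla(\psi_i)_{\mu^k}(y_i^j),&\breve y_i^j&=\prox_{\mu^k\psi_i}(y_i^j),&v_i^j&=\nabla h_i(\breve y_i^j)+w_i^j\in\partial\varphi_i(\breve y_i^j)&&(i\in\IO),\\
\iota_i^j&=g'(\ell_i^k(y_i^j),L^k)\le0,&\breve y_i^j&=y_i^j,&v_i^j&=\iota_i^j\nabla f_i(y_i^j)&&(i\in\IC).
\end{align*}
Let $\zeta^j$ be a Lagrange multiplier for~\eqref{eq:x}, so that $-C^T\zeta^j$ is the gradient of its objective at $x^j$. Set
\[
\Xi^j=A^Tv^j+C^T\zeta^j,\qquad\alpha^j=\frac1{1+\|\iota^j\|_1},\qquad\omega^j=\beta^k+\frac12\max_{i\in\IC}L_i\|y_i^j-y_i^k\|^2 .
\]
The weak-KKT, KKT, and banded Fritz--John residuals of~\cite{pan} are
\begin{align*}
\CritW^j&=\|Ax^j-\breve y^j\|+\|\Xi^j\|,\\
\CritK^j&=\|Ax^j-\breve y^j\|+\|\Xi^j\|+\textstyle\sum_{i\in\IC}|\iota_i^jf_i(y_i^j)|,\\
\CritF^j&=\|Ax^j-\breve y^j\|+\alpha^j\Bigl(\|\Xi^j\|+\textstyle\sum_{i\in\IC}|\iota_i^jf_i(y_i^j)|\Bigr)+\omega^j .
\end{align*}
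A certificate must also have $f_i(y_i^j)\ge0$, and a b-FJ certificate must have $\iota_i^j=0$ whenever $f_i(y_i^j)>\omega^j$. Corollary~\ref{cor:feas} verifies both conditions at every step.

\paragraph{Family-level block scaling.}
The dependence on problem size is measured along families of the following kind.

\begin{assume}[Block scaling~\cite{pan}]\label{ass:family}
Along the family, $N\to\infty$, $\dim x=\cO(N)$, and $M=\cO(N^2)$. Uniformly over instances and blocks, $m$, $M_i$, $D_i+C_i^\psi$, and $\varphi_i(A_ix^1)$ lie between two positive constants, while $H_i,L_i=\cO(1)$. Each $A_i$ has $\cO(1)$ nonzero entries, whose absolute values sum to $\Theta(1)$.
\end{assume}

\subsection{Convergence of IP-ADMM}
Appendix~\ref{app:param} defines a range of \emph{admissible} parameters, in which $\rho^0$ may be any number at least a threshold $\rho_{\min}$. Pan's parameters are admissible, with $\rho^0=\rho_{\rm Pan}\ge\rho_{\min}$. For that choice, parts (a)--(c) below give all of \cite[Theorem~4.2]{pan}, whose b-FJ bounds in (a) and (c) carry an extra term $K^{-1}$. Part (d) is additional.

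\begin{theorem}[Original-problem rates]\label{thm:main}
Run \eqref{eq:y}--\eqref{eq:lam} with admissible parameters, $p\in(0,1)$, and $\xi\in(0,1]$. Let $K\ge3$, and take minima over $j=3,\dots,K+1$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item For a fixed instance and fixed parameters,
\[
\min_j\CritW^j=\cO\bigl(K^{(p-1)/2}+K^{-p}\bigr),\qquad\min_j\CritF^j=\cO\bigl(K^{(p-1)/2}+K^{-p}+K^{-p/2}\bigr).
\]
\item Let Assumption~\ref{ass:family} hold, let $\rho^0\le\rho_{\rm Pan}$, and fix $\xi$. Then the w-KKT minimum is $\cO(\|A\|_2N\sqrt M\,K^{-1/3})$ for $p=1/3$, and the b-FJ minimum is $\cO(\|A\|_2N\sqrt M\,K^{-1/4})$ for $p=1/2$.
\item Let Assumption~\ref{ass:family} hold, let $\rho^0\le\rho_{\rm Pan}$, and take $p=1/2$ and $\xi=\min\{1,m/(\|A\|_2N)\}$. If $\xi=1$, part \textup{(b)} applies. If $\xi<1$, then
\[
\min_j\CritF^j=\cO\Bigl(\bigl[\|A\|_2N+\|A\|_2^2\sqrt N/m\bigr]K^{-1/2}+\sqrt{\|A\|_2Nm}\,K^{-1/4}\Bigr).
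\]
\item Every $x^k$ is strictly feasible for the original problem. If $\rho^0=\rho_{\min}$, then \textup{(b)} holds without the factors $\sqrt M$.
\end{enumerate}
\end{theorem}

For completeness we also recover the KKT conversion, \cite[Corollary~4.3]{pan}.

\begin{assume}[Uniform Band-MFCQ~\cite{pan}]\label{ass:cq}
There are $\gamma_{\rm cq},\delta_{\rm cq}>0$ with the following property. If $Cx=d$, and $f_i(y_i)\ge0$ and $\|A_ix-y_i\|\le\delta_{\rm cq}$ for all $i\in\IC$, then some unit vector $e\in\ker C$ satisfies $\langle\nabla f_i(y_i),A_ie\rangle\ge\gamma_{\rm cq}$ for all $i\in\IC$ with $f_i(y_i)\le\delta_{\rm cq}$.
\end{assume}

\begin{corollary}[KKT rates]\label{cor:kkt}
In the setting of Theorem~\ref{thm:main}, let Assumption~\ref{ass:cq} hold and put $D_{\rm cq}=2(1+\|A\|_2\widehat G_0^{1/2}/\gamma_{\rm cq})$. For all $K$ beyond an instance-dependent threshold, $\min_j\CritK^j\le D_{\rm cq}\min_j\CritF^j$. For $p=1/2$ this is $\cO(K^{-1/4})$, and it is $\cO(D_{\rm cq}\|A\|_2N\sqrt M\,K^{-1/4})$ under the hypotheses of part \textup{(b)}.
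\end{corollary}

\paragraph{Proof sketch.}
Let $z^k=Ax^k$, let $P$ be the orthogonal projector onto $A(\ker C)$, and let $\kappa=1+\theta_2$. Let $F_k$ be the smoothed objective plus the walls, shifted so that $F_k(Ax)\ge0$. Lemma~\ref{lem:grad} rewrites the iteration as
\[
z^{k+1}=z^k-\frac{Pu^k}{\kappa\rho^k},\qquad r^{k+1}=-\Bigl(I-\frac P\kappa\Bigr)\frac{u^k-u^{k-1}}{\rho^k},\qquad\text{with}\quad u^k\approx\nabla F_k(z^k).
\]
The first relation is a projected gradient step. The second says that the consensus error comes only from changes in the gradient. The gradient changes because $z^k$ moves and because $F_{k-1}$ is replaced by $F_k$. Both events release energy: the first is a descent step, and the second is covered by Lemma~\ref{lem:cont}. Theorem~\ref{thm:budget} shows that the released energy dominates the total squared movement. The energy thus stays below $G/3$, which keeps the iterates feasible. Some step in $(K/2,K]$ then has small movement, and this step certifies all the rates.

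\section{Limitations and Conclusion}
In the parameter regime of its convergence theorem, IP-ADMM behaves as a projected gradient method with a small tracking error, and its rates and feasibility follow from one energy inequality. This description needs a penalty that is large relative to the local curvatures. It does not cover the tuned parameters of the experiments in~\cite{pan}, and we do not claim original-space feasibility for those runs. The checkpoint variant of \cite[Theorem~4.4]{pan} is a different algorithm with an independent analysis, and we do not treat it.

\appendix

\section{Comparison with the Prior Proof}\label{app:compare}
Both proofs reach the rates through feasibility and a bound on the total squared movement. Table~\ref{tab:compare} shows what each needs to get there.

\begin{table}[ht]
\centering\small
\caption{The two proofs. Numbers in the middle column refer to~\cite{pan}.}\label{tab:compare}
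\smallskip
\begin{tabular}{@{}p{0.16\linewidth}p{0.44\linewidth}p{0.33\linewidth}@{}}
\toprule
Task&Pan~\cite{pan}&This paper\\
\midrule
Descent&Augmented Lagrangian with lagged corrections (Lemmas J.1, J.2)&Gradient step on the energy $F_k$\\
Lower bound&Contradiction argument with telescoped multipliers (Lemma J.7)&$F_k(Ax)\ge0$ directly\\
Feasibility&Separate terminal estimate and first-step analysis (Lemmas J.3, J.4, Theorem J.6)&A sublevel set of $F_k$\\
Continuation&Drift bounds summed along the schedule (Lemmas I.2, I.7, I.10, I.11)&Drift paid by the drop in $F_k$, with no series to sum\\
Constants&Seven margin conditions, checked in exact rational arithmetic (Lemma J.5)&The bounds~\eqref{eq:small}--\eqref{eq:start} and $0.081-\frac1{60}>\frac1{16}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Explicit Parameter Constructions}\label{app:param}
As in \cite[Equation~30]{pan}, set
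\[
\eta=1209,\qquad L^0=\max\{1,\ 1/m,\ 12S_0/m^2\},\qquad G=m^2L^0/2 .
\]
We call the parameters \emph{admissible} if, in addition, $1\le\theta_1\le1.01$, $0\le\theta_2\le25$, and
\[
\rho^0\ge\rho_{\min}:=\max\bigl\{1,\ 1209H_{\max},\ 1209\,mL^0L_{\max},\ 1209L^0M_{\max}^2,\ 3660\,\widehat G_0/G\bigr\}.
\]
Pan takes $\theta_1=121909/121000$, $\theta_2=25$, and $\rho^0=\rho_{\rm Pan}$, where
\[
\rho_{\rm Pan}=\max\Bigl\{\rho_{\min},\ 75p^2\cH_p(\xi)\Bigl(\frac{G_\psi}G+\frac{L^0}2\sum_{i\in\IC}M_i^2\Bigr)\Bigr\},\qquad\cH_p(\xi)=\sum_{n\ge1}\frac{\xi^2n^{2p-2}}{(1+\xi n^p)^2}.
\]
The series $\cH_p$ will be used only to estimate the size of $\rho_{\rm Pan}$.

Note that $\sqrt{2L^kG}=mL^0\sqrt{1+\xi k^p}$ and $1.01\cdot1.001<1.012$. Admissible parameters therefore satisfy
\begin{equation}\label{eq:small}
\tau_i^k,\ \ \frac1{\mu^k},\ \ L^kM_{\max}^2\ \le\ \frac{\rho^k}{1000},\qquad0\le m_i^k-\rho^k\le\frac{12\rho^k}{1000},\qquad1\le\rho^k\le\rho^{k+1}\le2\rho^k,
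\end{equation}
as well as
\begin{equation}\label{eq:start}
\beta^k=\frac m{\sqrt{1+\xi k^p}},\qquad S_0\le\frac G6,\qquad\Bigl(\frac\eta2+1\Bigr)\frac{\widehat G_0}{\rho^0}\le\frac G6 .
\end{equation}

\section{Algebraic Lemmas}\label{app:alg}
We use the following standard facts; see \cite[Chapters~4--6]{beck}. If $\psi$ is finite, convex, and $c$-Lipschitz, with conjugate $\psi^*$, then
\begin{equation}\label{eq:dual}
\psi_\mu(y)=\max_{\|w\|\le c}\Bigl\{\langle w,y\rangle-\psi^*(w)-\frac\mu2\|w\|^2\Bigr\}.
\end{equation}
The maximizer is $\nabla\psi_\mu(y)=(y-\prox_{\mu\psi}(y))/\mu$. It is $1/\mu$-Lipschitz in $y$ and lies in $\partial\psi(\prox_{\mu\psi}(y))$. At $\mu=0$ the right side of~\eqref{eq:dual} is $\psi(y)$, so $\psi_\mu\le\psi\le\psi_\mu+\mu c^2/2$.

The wall is nonnegative and has derivative $g'(s,L)=-\sqrt L\,(\sqrt{2G}-\sqrt L\,s_+)_+$. This derivative is $L$-Lipschitz, takes values in $[-\sqrt{2LG},0]$, and vanishes for $s\ge\sqrt{2G/L}$.

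For $k\ge1$, define the continuously differentiable \emph{energy} $F_k(z)=\sum_iF_{k,i}(z_i)$ by
\[
F_{k,i}(z_i)=\begin{cases}h_i(z_i)+(\psi_i)_{\mu^k}(z_i)+\mu^k(C_i^\psi)^2/2,&i\in\IO,\\ g(f_i(z_i),L^k),&i\in\IC.\end{cases}
\]

\begin{lemma}[Continuation pays for its own drift]\label{lem:cont}
Let $z=Ax$ and $k\ge1$. Then $F_k(z)\ge0$. If $F_k(z)\le G/3$, then $f_i(z_i)\ge\beta^k/3$ for all $i\in\IC$, and
\begin{equation}\label{eq:cont}
\|\nabla F_{k+1}(z)-\nabla F_k(z)\|^2\le\rho^k\bigl(F_k(z)-F_{k+1}(z)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The objective blocks contribute at least $\sum_{i\in\IO}\varphi_i(A_ix)\ge0$. Hence $F_k(z)$ is nonnegative and bounds each wall term. The wall is nonincreasing and $g(\beta^k/3,L^k)=4G/9>G/3$, which gives the bound on $f_i(z_i)$. We prove~\eqref{eq:cont} one block at a time.

\emph{Objective blocks.} On the ball $\|w\|\le C_i^\psi$, the function
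\[
\Phi_\mu(w)=h_i(z_i)+\langle w,z_i\rangle-\psi_i^*(w)+\tfrac\mu2\bigl((C_i^\psi)^2-\|w\|^2\bigr)
\]
is $\mu$-strongly concave in $w$ and nondecreasing in $\mu$. Let $w$ and $w'$ be its maximizers for $\mu^k$ and $\mu^{k+1}$. By~\eqref{eq:dual}, the two block gradients differ by $w-w'$, and
\[
F_{k,i}(z_i)-F_{k+1,i}(z_i)=\Phi_{\mu^k}(w)-\Phi_{\mu^{k+1}}(w')\ge\Phi_{\mu^k}(w)-\Phi_{\mu^k}(w')\ge\tfrac{\mu^k}2\|w-w'\|^2 .
\]
This suffices because $2/\mu^k\le\rho^k$.

\emph{Constraint blocks.} Write $s=f_i(z_i)$, $L=L^k$, $L'=L^{k+1}$, and
\[
\nu=(\sqrt{2G}-\sqrt L\,s)_+,\qquad\nu'=(\sqrt{2G}-\sqrt{L'}\,s)_+ .
\]
Since $s\ge\beta^k/3$, we have $0\le\nu'\le\nu\le2\sqrt L\,s$. Also $(\sqrt{L'}-\sqrt L)\nu'=(\nu-\nu')\nu'/s$, whether or not $\nu'$ is zero. The two wall slopes therefore differ by
\[
|\sqrt{L'}\,\nu'-\sqrt L\,\nu|=(\nu-\nu')\,|\nu'/s-\sqrt L|\le\sqrt L\,(\nu-\nu').
\]
So the squared change in the block gradient is at most
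\[
LM_i^2(\nu-\nu')^2\le LM_i^2(\nu^2-\nu'^2)=2LM_i^2\bigl(F_{k,i}(z_i)-F_{k+1,i}(z_i)\bigr),
\]
and $2LM_i^2\le\rho^k$ by~\eqref{eq:small}.
\end{proof}

\section{Convergence Analysis of IP-ADMM}\label{app:conv}
Parameters are admissible throughout. Recall that $z^k=Ax^k$, that $\kappa=1+\theta_2\in[1,26]$, and that $P$ is the orthogonal projector onto $A(\ker C)$. For $k\ge1$, put $\Delta z^k=z^{k+1}-z^k$, $d^k=y^{k+1}-y^k$, and
\[
u^k=-\lambda^k-\rho^k(y^{k+1}-z^k),\qquad t_k=\sqrt{\rho^k}\,\bigl(\|r^k\|+\|\Delta z^k\|+\|r^{k+1}\|\bigr),
\]
with $u^0=0$ and $t_0=0$. We call $t_k$ the \emph{movement} of step $k$. The polygonal path $y^k\to z^k\to z^{k+1}\to y^{k+1}$ has length $t_k/\sqrt{\rho^k}$, so this number bounds the distance between any two of its points. In particular, it bounds $\|d^k\|$.

\subsection{Gradient Form and Energy Descent}
The optimality condition of~\eqref{eq:y} reads
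\begin{equation}\label{eq:u}
u_i^k=q_i^k+(m_i^k-\rho^k)d_i^k,\qquad q_i^k:=\nabla\widetilde f_i^k(y_i^{k+1})=\begin{cases}\nabla h_i(y_i^k)+w_i^{k+1},&i\in\IO,\\ \iota_i^{k+1}\nabla f_i(y_i^k),&i\in\IC.\end{cases}
\end{equation}
Up to a constant, the objective of~\eqref{eq:x} is
\begin{equation}\label{eq:xobj}
\langle u^k,Ax-z^k\rangle+\tfrac{\kappa\rho^k}2\|Ax-z^k\|^2 .
\end{equation}

\begin{lemma}[Gradient form of the iteration]\label{lem:grad}
For every $k\ge1$:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $\kappa\rho^k\Delta z^k=-Pu^k$;
\item $\rho^k\|r^{k+1}\|\le\|u^k-u^{k-1}\|$;
\item $\|u^k-\nabla F_k(z)\|\le\sqrt{\rho^k}\,t_k/60$ for every $z$ on the segment $[z^k,z^{k+1}]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $Cx^k=d$, the vector $Ax-z^k$ ranges over $A(\ker C)$ as $x$ ranges over $\{Cx=d\}$. Minimize~\eqref{eq:xobj} over this subspace.

(ii) By~\eqref{eq:lam} and (i), $\lambda^{k+1}=-u^k-\rho^k\Delta z^k=-(I-P/\kappa)u^k$. The outer equality also holds for $k=0$. Thus $\rho^kr^{k+1}=\lambda^{k+1}-\lambda^k=-(I-P/\kappa)(u^k-u^{k-1})$, and $\|I-P/\kappa\|_2\le1$.

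(iii) The difference $q_i^k-\nabla F_{k,i}(z_i)$ equals
\begin{align*}
&\bigl[\nabla h_i(y_i^k)-\nabla h_i(z_i)\bigr]+\bigl[w_i^{k+1}-\nabla(\psi_i)_{\mu^k}(z_i)\bigr]&&(i\in\IO),\\
&\iota_i^{k+1}\bigl[\nabla f_i(y_i^k)-\nabla f_i(z_i)\bigr]+\bigl[\iota_i^{k+1}-g'(f_i(z_i),L^k)\bigr]\nabla f_i(z_i)&&(i\in\IC).
\end{align*}
Let $\delta_i=\|y_i^k-z_i\|$. In both lines the first term has norm at most $\tau_i^k\delta_i$. For $i\in\IO$ the second term has norm at most $(\delta_i+\|d_i^k\|)/\mu^k$. For $i\in\IC$ it has norm at most $L^kM_i^2(\delta_i+\|d_i^k\|)$, because $|\ell_i^k(y_i^{k+1})-f_i(z_i)|\le M_i(\delta_i+\|d_i^k\|)$. Using~\eqref{eq:small} and~\eqref{eq:u} and stacking the blocks, we obtain
\[
\|u^k-\nabla F_k(z)\|\le\frac{\rho^k}{1000}\bigl(2\|y^k-z\|+13\|d^k\|\bigr)\le\frac{15}{1000}\sqrt{\rho^k}\,t_k\le\frac{\sqrt{\rho^k}\,t_k}{60}.\qedhere
\]
\end{proof}

\begin{theorem}[Energy and movement budget]\label{thm:budget}
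For every $K\ge1$,
\begin{equation}\label{eq:budget}
F_K(z^{K+1})+\frac1{16}\sum_{k=1}^Kt_k^2\le\frac G3 .
\end{equation}
\end{theorem}

\begin{proof}
We use strong induction on $K$; for $K=1$ the hypothesis is empty. Set $F_0=0$ and $b_0=0$, and for $1\le k\le K$ define
\[
a_k=\sqrt{\rho^k}\,\|\Delta z^k\|,\qquad b_k=\sqrt{\rho^k}\,\|r^{k+1}\|,\qquad c_k=\frac{\|\nabla F_k(z^k)-\nabla F_{k-1}(z^k)\|}{\sqrt{\rho^k}} .
\]
Let $a,b,c,t$ be the Euclidean norms of $(a_k),(b_k),(c_k),(t_k)$ over $1\le k\le K$.

\emph{Movement.} In Lemma~\ref{lem:grad}(ii), insert $\nabla F_k(z^k)$ and $\nabla F_{k-1}(z^k)$ between $u^k$ and $u^{k-1}$. Apply part (iii) at the point $z^k$ for steps $k$ and $k-1$; when $k=1$, use $u^0=\nabla F_0=0$ for the latter. Since the penalty is nondecreasing, this gives the first of the inequalities
\[
b_k\le\frac{t_k+t_{k-1}}{60}+c_k,\qquad t_k\le a_k+b_k+2b_{k-1}.
\]
The second follows from the definition of $t_k$, from $r^1=0$, and from $\rho^{k+1}\le2\rho^k$. Taking Euclidean norms yields $t\le a+3b\le a+t/10+3c$. By Cauchy--Schwarz,
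\begin{equation}\label{eq:gain}
0.81\,t^2\le(a+3c)^2\le10\,(a^2+c^2).
\end{equation}

\emph{Descent.} Lemma~\ref{lem:grad}(i) gives $\langle u^k,\Delta z^k\rangle=-\kappa a_k^2$. By the mean value theorem, Lemma~\ref{lem:grad}(iii), and $a_k\le t_k$,
\[
F_k(z^{k+1})-F_k(z^k)\le-\kappa a_k^2+\frac{a_kt_k}{60}\le-a_k^2+\frac{t_k^2}{60}\qquad(1\le k\le K).
\]
For $2\le k\le K$, the induction hypothesis gives $F_{k-1}(z^k)\le G/3$, so Lemma~\ref{lem:cont} yields
\[
F_k(z^k)-F_{k-1}(z^k)\le-c_k^2 .
\]
Add all these inequalities, and use~\eqref{eq:gain} together with $0.081-\frac1{60}>\frac1{16}$:
\[
F_K(z^{K+1})\le F_1(z^1)+c_1^2-(a^2+c^2)+\frac{t^2}{60}\le F_1(z^1)+c_1^2-\frac{t^2}{16}.
\]

\emph{Initial energy.} Since $f_i(z_i^1)\ge m\ge\beta^1$, the walls and their gradients vanish at $z^1$. Hence $F_1(z^1)\le S_0+\mu^1G_\psi/2$ and $c_1^2=\|\nabla F_1(z^1)\|^2/\rho^1\le\widehat G_0/\rho^1$. With $G_\psi\le\widehat G_0$ and~\eqref{eq:start}, we get $F_1(z^1)+c_1^2\le G/6+G/6$.
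\end{proof}

\subsection{Feasibility, Stationarity, and Rates}
Because $F_K(z^{K+1})\ge0$, Theorem~\ref{thm:budget} implies
\begin{equation}\label{eq:move}
\sum_{k\ge1}t_k^2\le6G .
\end{equation}

\begin{corollary}[Feasibility and support]\label{cor:feas}
Let $k\ge1$, $j=k+1$, and $i\in\IC$. Then
\[
f_i(A_ix^j)\ge\beta^k/3,\qquad f_i(y_i^j)\ge\beta^k/4,\qquad\omega^j\le3\beta^k/2,
\]
and $f_i(y_i^j)\le\omega^j$ whenever $\iota_i^j\ne0$.
\end{corollary}

\begin{proof}
The first bound follows from~\eqref{eq:budget} and Lemma~\ref{lem:cont}. By~\eqref{eq:move}, both $\|r^j\|^2$ and $\|d^k\|^2$ are at most $6G/\rho^k=3L^k(\beta^k)^2/\rho^k$. Since $\tau_i^k=L^k\beta^kL_i$, the bounds~\eqref{eq:small} give
\[
M_i\|r^j\|\le\sqrt{0.003}\,\beta^k\le\beta^k/12,\qquad L_i\|d^k\|^2\le0.003\,\beta^k .
\]
These imply the second and third bounds. If $\iota_i^j\ne0$, then $\ell_i^k(y_i^j)<\beta^k$, and so $f_i(y_i^j)\le\beta^k+L_i\|d_i^k\|^2/2\le\omega^j$.
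\end{proof}

\begin{theorem}[Explicit finite-time bound]\label{thm:explicit}
Let $Q=(1+\|A\|_2H_{\max})\sqrt{G_\psi}$ and
\[
E_K=(1+27\|A\|_2)\sqrt{12G\rho^0\,(K^{-1}+\xi K^{p-1})}+\frac{2\eta Q}{\rho^0\xi K^p}.
\]
For every $K\ge3$ there is one index $j\in\{3,\dots,K+1\}$ with
\[
\CritW^j\le E_K\qquad\text{and}\qquad\CritF^j\le E_K+5m\,\xi^{-1/2}K^{-p/2}.
\]
\end{theorem}

\begin{proof}
Let $j=k+1$. Differentiating~\eqref{eq:xobj} gives $C^T\zeta^j=-A^T(u^k+\kappa\rho^k\Delta z^k)$, so
\[
\Xi^j=A^T\bigl(v^j-u^k-\kappa\rho^k\Delta z^k\bigr).
\]
For both kinds of block, $\|v_i^j-q_i^k\|\le\tau_i^k\|\breve y_i^j-y_i^k\|$. The vector $\breve y^j-y^j$ has norm at most $\mu^k\sqrt{G_\psi}$ and is supported on the objective blocks, where $\tau_i^k=H_i$. Hence~\eqref{eq:small} and~\eqref{eq:u} give
\[
\|v^j-u^k\|\le\rho^k\|d^k\|+\mu^kH_{\max}\sqrt{G_\psi},\qquad\|Ax^j-\breve y^j\|\le\|r^j\|+\mu^k\sqrt{G_\psi}.
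\]
Since $\kappa\le26$ and $\rho^k\ge1$,
\begin{equation}\label{eq:pointW}
\CritW^j\le(1+27\|A\|_2)\sqrt{\rho^k}\,t_k+\mu^kQ .
\end{equation}
Both $\alpha^j$ and $\alpha^j\|\iota^j\|_1$ are at most one, so Corollary~\ref{cor:feas} gives
\begin{equation}\label{eq:pointF}
\CritF^j\le\CritW^j+2\omega^j\le\CritW^j+3\beta^k .
\end{equation}
The interval $(K/2,K]$ contains at least $K/2$ integers $k$, each at least $2$. By~\eqref{eq:move}, one of them has $t_k^2\le12G/K$. It also satisfies $\xi K^p/2\le1+\xi k^p\le1+\xi K^p$. Substitute these bounds into~\eqref{eq:pointW} and~\eqref{eq:pointF}, using $\beta^k=m/\sqrt{1+\xi k^p}$ and $3\sqrt2<5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is immediate from Theorem~\ref{thm:explicit}. Under Assumption~\ref{ass:family}, the formulas of Appendix~\ref{app:param} give
\[
S_0,\ \widehat G_0,\ L^0,\ G,\ \rho_{\min}=\Theta(N),\qquad G_\psi=\cO(N),\qquad\rho_{\rm Pan}=\cO\bigl(N+NM\cH_p(\xi)\bigr).
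\]
Each $A_i$ has Frobenius norm $\Theta(1)$, so
\begin{equation}\label{eq:Anorm}
\|A\|_2^2\ge\|A\|_F^2/\dim x=\Omega(1+M/N).
\end{equation}
In particular $Q=\cO(\|A\|_2\sqrt N)$. Uniformly in $\xi$, we therefore have
\begin{equation}\label{eq:family}
E_K=\cO\Bigl(\|A\|_2\sqrt{N\rho^0}\,\bigl[K^{-1/2}+\sqrt\xi\,K^{(p-1)/2}\bigr]+\frac{\|A\|_2}{\sqrt N\,\xi}K^{-p}\Bigr).
\end{equation}

(b) Since $\cH_p(\xi)\le\sum_nn^{-2}<2$, we have $\rho^0=\cO(NM)$. Insert this into~\eqref{eq:family} with $p=1/3$ or $p=1/2$. For fixed $\xi$ and $p=1/2$, the extra b-FJ term in Theorem~\ref{thm:explicit} is $\cO(K^{-1/4})$.

(c) Let $\xi=m/(\|A\|_2N)<1$. By~\eqref{eq:Anorm} and $M=\cO(N^2)$, we have $\xi^{-2}=\Omega(MN)=\Omega(M^{3/2})$, that is, $M\xi^{4/3}=\cO(1)$. The inequality $(1+s)^2\ge s^{2/3}$ for $s\ge0$ gives
\[
\cH_{1/2}(\xi)\le\xi^{4/3}\sum_{n\ge1}n^{-4/3}\le4\xi^{4/3}.
\]
Hence $\rho^0=\cO(N)$. In~\eqref{eq:family}, the coefficients of $K^{-1/2}$ are now $\|A\|_2N$ and $\|A\|_2/(\sqrt N\xi)=\|A\|_2^2\sqrt N/m$. The coefficient $\|A\|_2N\sqrt\xi$ of $K^{-1/4}$ and the extra b-FJ coefficient $m/\sqrt\xi$ both equal $\sqrt{\|A\|_2Nm}$.

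(d) Every iterate satisfies $Cx^k=d$, and strict feasibility follows from Assumption~\ref{ass:con} and Corollary~\ref{cor:feas}. For the second claim, repeat (b) with $\rho^0=\rho_{\min}=\Theta(N)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kkt}]
Let $j$ minimize $\CritF^j$. By Theorem~\ref{thm:main}(a), $\CritF^j\le\min\{\delta_{\rm cq},\gamma_{\rm cq}/2\}$ once $K$ is large. By Corollary~\ref{cor:feas}, Assumption~\ref{ass:cq} then applies at $(x^j,y^j)$ and covers every $i$ with $\iota_i^j\ne0$. Take the inner product of $\Xi^j$ with the resulting vector $e\in\ker C$. Since $\|v_i^j\|\le D_i+C_i^\psi$ for $i\in\IO$,
\[
\gamma_{\rm cq}\Bigl(\frac1{\alpha^j}-1\Bigr)=\gamma_{\rm cq}\|\iota^j\|_1\le\|A\|_2\widehat G_0^{1/2}+\|\Xi^j\|\le\|A\|_2\widehat G_0^{1/2}+\frac{\gamma_{\rm cq}}{2\alpha^j}.
\]
Thus $1/\alpha^j\le D_{\rm cq}$. The definitions give $\CritK^j\le\CritF^j/\alpha^j$, which completes the proof.
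\end{proof}

\end{document}
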